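# Limits on Sparse Support Recovery via Linear Sketching with Pairwise Independent Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharp thresholds for support recovery from a sparse binary sketch $\mathbf Y=\mathbf X\beta+\mathbf Z$ are known for random expander matrices, whose columns are mutually independent. We ask how much of this independence is needed. We consider Gaussian noise, a uniformly random support of size $k\to\infty$ with $k=o(p)$, equal non-zero entries of a fixed known size, and i.i.d. rows of density asymptotic to $\lambda/k$. In this setting, *every* row distribution with pairwise independent entries has the same sharp threshold for partial recovery as the fully independent one. The same holds for exact recovery when $k=p^{\theta+o(1)}$ with $\theta<1$. We determine both thresholds. In particular, each row can be generated from $O(\log p)$ bits with no loss in the leading constant under optimal decoding. Three examples mark the limits of this result: it can fail if pairs of columns overlap more often by any constant factor, if the support is worst-case, or if $k$ is fixed.

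## 1 Introduction

A linear sketch summarizes a $k$-sparse vector $\beta\in\mathbb R^p$ by $n$ noisy measurements
$$\mathbf Y=\mathbf X\beta+\mathbf Z. \tag{1}$$
The support recovery problem is to find $S=\{j:\beta_j\ne0\}$ from $(\mathbf X,\mathbf Y)$. Sparse binary matrices are attractive for this task, since each entry of $\beta$ affects only a few measurements.

Scarlett and Cevher [1] found the exact number of measurements needed when $k$ is fixed and the columns are independent, uniformly random binary vectors of weight $d=\rho n$. For unit noise variance and non-zero entries equal to $b$, their threshold is
$$\frac{k\log p}{I_k},\qquad I_k:=I(N;bN+Z),\quad N\sim\mathrm{Binomial}(k,\rho). \tag{2}$$
Such a matrix takes about $npH_2(\rho)$ bits to store, far more than the sketch itself. Streaming algorithms therefore generate their matrices from pairwise independent hash functions [2, 3]. The change of measure to an i.i.d. matrix used in [1] does not apply to these constructions, in which a few entries can determine an entire row.

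In this paper, we show that pairwise independence within each row costs nothing to first order, provided that $k\to\infty$, $k=o(p)$, $k\rho\to\lambda\in(0,\infty)$, the rows are i.i.d., and the signal has equal amplitudes on a uniformly random support. No algebraic structure is assumed, and nothing is assumed about triples of columns. We also give lower bounds showing that the conditions on pairs, on the support, and on the growth of $k$ cannot be dropped. As in [1], the decoder is computationally unrestricted.

The earlier sharp results that we know of use fully random designs. These include the thresholds of [4, 5], and the all-or-nothing transitions in sparse regression [6] and group testing [7–9]. For sparsified Gaussian matrices, necessary conditions are given in [10], and sufficient conditions for $k\rho\to\infty$ in [11]. Guarantees for structured designs, such as isotropic rows [12] and Kautz–Singleton matrices [13], do not identify the optimal constant. Empirical evidence of universality appears in [14]. The idea that randomness in the data can replace randomness in a hash function is due to Mitzenmacher and Vadhan [15]. Our difficulty is that the relevant data distribution is the posterior, whose normalized entropy vanishes at the threshold.

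Our proof tracks the posterior entropy as measurements are added and support indices are revealed. Revealing coordinates to remove correlations is the pinning method [16], and our use of it is close in spirit to that of Kozma and Samotij [17]. Adding one measurement at a time is as in [6, 7], and Mourrat [18] introduced Hamilton–Jacobi equations for related inference problems. The new ingredients are a conditional Poisson limit that needs only pairwise bounds (Lemma 5), and a differential inequality that determines the entropy exactly (Section 4.4).

**Notation.** The $i$-th row and $j$-th column of $\mathbf X$ are $X^{(i)}$ and $\mathbf X_j$. For a row $x$ and a set $A$, we write $x(A)=\sum_{j\in A}x_j$. Entropy, differential entropy and binary entropy are $H$, $h$ and $H_2$, and logarithms are natural. We write $(a)_\ell=a(a-1)\cdots(a-\ell+1)$ and $[a]^+=\max\{a,0\}$. The symbol $o_P(\cdot)$ refers to convergence in probability.

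### 1.1 Definition and Constructions of Universal Row Distributions

**Definition 1.** A sequence of distributions $Q=Q_p$ on $\{0,1\}^p$ is *universal with density $\rho$* if there is a non-negative sequence $\zeta\to0$ such that $x\sim Q$ satisfies
$$\mathbb P[x_j=1]=\rho,\qquad \mathbb P[x_j=x_{j'}=1]\le(1+\zeta)\rho^2\quad\text{for all }j\neq j'. \tag{3}$$
It is *pairwise independent* if the second probability always equals $\rho^2$.

Besides i.i.d. Bernoulli entries, examples include the following.

- Take a prime $P\in[p,2p]$ and $\rho$ with $\rho P$ an integer. Draw $a_0,a_1$ uniformly modulo $P$, and set $x_j=\mathbb 1\{(a_1j+a_0)\bmod P<\rho P\}$. This is pairwise independent and uses $O(\log p)$ bits.
- The indicator of a uniformly random line in $\mathbb F_q^2$ is universal, with $p=q^2$ and $\rho=1/q$.
- A uniformly random row of an $n_0\times p$ lossless $(2,\rho n_0,\epsilon)$-expander matrix [1, Def. 1] is universal if $\epsilon\le(1+o(1))\rho/2$. Only sets of size two need to expand.

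### 1.2 Support Recovery: Problem Statement

The support $S$ is uniform on the $k$-subsets of $\{1,\dots,p\}$, and $\beta=b\mathbf 1_S$ for a fixed $b>0$. The rows of $\mathbf X$ are i.i.d. on $Q$, so each column has $\mathrm{Binomial}(n,\rho)$ weight. The noise is i.i.d. $N(0,1)$, and $S$, $\mathbf X$, $\mathbf Z$ are independent. Unless stated otherwise, limits are taken along a sequence with
$$k\to\infty,\qquad L:=\log(p/k)\to\infty,\qquad k\rho\to\lambda\in(0,\infty). \tag{4}$$
The decoder knows the model and outputs a $k$-set $\hat S$. We write $P_{\rm e}=\mathbb P[\hat S\ne S]$.

### 1.3 The Limiting Mutual Information and Its Properties

For a law $P$ on the non-negative integers, let $F(P)=I(N;bN+Z)$, where $N\sim P$ and $Z\sim N(0,1)$ are independent. Let $\Pi_\tau\sim\mathrm{Poisson}(\lambda\tau)$, and define
$$\mathcal I(\tau):=I(\Pi_\tau;b\Pi_\tau+Z). \tag{5}$$
The following is proved in Appendix A.

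**Lemma 1.** *(a) The function $\mathcal I$ is concave and continuously differentiable on $[0,\infty)$, with $\mathcal I(0)=0$ and $\mathcal I(1)<\mathcal I'(0)=\lambda b^2/2$. Writing $R_0=b\Pi_\tau+Z$ and $R_1=R_0+b$,*
$$\mathcal I'(\tau)=\lambda D(P_{R_1}\|P_{R_0})>0. \tag{6}$$
*(b) If $P'$ has mean at most $C$ and is at total variation distance $\delta>0$ from $P$, then*
$$F(P)\ge F(P')-H_2(\delta)-\delta\big(1+\log(1+C/\delta)\big).$$

In particular, $I_k\to\mathcal I(1)$ under (4).

## 2 Main Results

### 2.1 Partial Recovery

Define
$$n^*:=\frac{k\log(p/k)}{\mathcal I(1)}. \tag{7}$$

**Theorem 1.** *Under the setup of Section 1.2, let $Q$ be universal and fix $\eta\in(0,1)$.*

- *(Achievability) If $n\ge(1+\eta)n^*$, some decoder satisfies $|\hat S\setminus S|=o_P(k)$.*
- *(Converse) If $n\le(1-\eta)n^*$, every decoder satisfies $\mathbb E|\hat S\cap S|=o(k)$.*

*Proof.* See Section 4. □

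Thus all universal distributions pass from recovering almost none of the support to almost all of it at the same point.

### 2.2 Exact Recovery

For $\theta\in[0,1)$, define
$$c(\theta):=\inf_{0<s<1}\frac{1-s+s\theta}{1-e^{-s(1-s)b^2/2}},\qquad n^{**}:=\max\Big\{\frac{1-\theta}{\mathcal I(1)},\frac{c(\theta)}{\lambda}\Big\}\,k\log p. \tag{8}$$

**Theorem 2.** *Under the setup of Section 1.2, let $Q$ be universal, let $k=p^{\theta+o(1)}$ with $\theta\in[0,1)$, and fix $\eta\in(0,1)$.*

- *(Achievability) If $n\ge(1+\eta)n^{**}$, some decoder has $P_{\rm e}\to0$.*
- *(Converse) Suppose that $Q$ is pairwise independent, or that the first term attains the maximum in (8). If $n\le(1-\eta)n^{**}$, every decoder has $P_{\rm e}\to1$.*

*Proof.* See Appendix B. □

We have $c(\theta)\ge 2/b^2$, and taking $s$ near one shows that $c(\theta)\to c(0)=2/b^2$ as $\theta\to0$. By Lemma 1(a), the first term in (8) therefore dominates for all sufficiently small $\theta$. At $\theta=0$ the threshold agrees with (2), which gives the following statement for the fixed-$k$ regime of [1].

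**Corollary 1.** *For any $\lambda,b>0$ and $\eta\in(0,1)$, there is a $k_0$ with the following property. For every fixed $k\ge k_0$ and every pairwise independent $Q$ of density $\lambda/k$, the optimal decoder has $\limsup_{p\to\infty}P_{\rm e}\le\eta$ whenever $n\ge(1+\eta)k\log p/I_k$.*

*Proof.* Otherwise there is a sequence of instances with $k\to\infty$, $p\ge e^k$ and $P_{\rm e}>\eta$. This contradicts Theorem 2 with $\theta=0$. □

## 3 Lower Bounds and Comparisons

**Theorem 3.**

*(a) (Larger overlaps) Assume (4). For every fixed $\zeta>0$, there are $\eta>0$ and distributions satisfying (3) such that every decoder has $\mathbb E|\hat S\cap S|=o(k)$ when $n\le(1+\eta)n^*$.*

*(b) (Worst-case supports) Let the rows be random lines in $\mathbb F_q^2$, with $k=q$. If $n=o(k^2)$, then for every decoder there is a support for which $\mathbb P[|\hat S\cap S|\le k/2]\ge\frac12-o(1)$.*

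*(c) (Fixed $k$) Fix $k\ge2$, let $\rho=\frac12$ and $p=2^r$, and let $H_k$ be the entropy of $\mathrm{Binomial}(k,\frac12)$. There is a pairwise independent $Q$ such that, for every $b$, achieving $P_{\rm e}\to0$ requires*
$$n\ge(1-o(1))\frac{(k-1)\log p}{H_k-\log2}.$$

In (b), Theorem 2 shows that $O(k\log k)$ lines suffice for a random support. In (c), the threshold (2) tends to $k\log p/H_k$ as $b\to\infty$. This is strictly below the stated bound because $H_k<k\log2$. For $k=2$, the two values are $\frac43\log_2p$ and $2\log_2p$. Part (c) adapts the familiar weakness of linear codes on the binary adder channel.

*Proof.* (a) Let each row be zero with probability $\zeta/(1+\zeta)$, and i.i.d. $\mathrm{Bernoulli}((1+\zeta)\rho)$ otherwise. Then (3) holds. There are $(1+o_P(1))n/(1+\zeta)$ rows of the second type. The converse of Theorem 1, applied to these rows, holds below the threshold $(1+\zeta)kL/\mathcal I(1+\zeta)$. This exceeds $n^*$ by a constant factor, since otherwise the concave function $\mathcal I$ would be linear on $[0,1]$, contradicting $\mathcal I(1)<\mathcal I'(0)$.

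(b) Let $S,S'$ be distinct parallel lines. Every other line meets them in equally many points. The two laws of $(\mathbf X,\mathbf Y)$ are thus within total variation distance $2n/(q^2+q)=o(1)$. No $k$-set contains more than half of both lines.

(c) Identify the indices with $\mathbb F_2^r$, and let $x$ be a uniformly random affine function to $\mathbb F_2$. Reveal $w=\bigoplus_{j\in S}j$ to the decoder, so that $H(S|w)\ge(k-1-o(1))\log p$. The pair $(x,w)$ determines the parity of $x(S)$. With probability $1-o(1)$, the set $S$ is affinely independent, and then $x(S)$ is binomial. Hence
$$I(S;\mathbf Y|\mathbf X,w)\le nH\big(x(S)\,\big|\,x(S)\bmod2\big)=n\big(H_k-\log2+o(1)\big),$$
and Fano's inequality gives the claim. □

## 4 Proofs

This section proves Theorem 1. Informally, call a support index *localized* if the posterior confines it to a list of size $ke^{o(L)}$. We bound the entropy of an unlocalized index from above (Lemma 4). We then bound from below the information that a new measurement gives about the unlocalized indices (Lemma 5). Both bounds involve the unknown fraction of such indices, which cancels when they are combined.

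### 4.1 Preliminary Definitions and Estimates

Let $J=(J_1,\dots,J_k)$ be a uniformly random ordering of $S$. Let $x\sim Q$ be a fresh row, and let $Y=b\,x(S)+Z$ be its measurement. We write $N_m=\sum_{l\le m}x_{J_l}$, and $\mathbb E_x$ for the average over $(x,Z)$ only. Put $\kappa(\delta)=(\delta/(k\rho)+\zeta)^{1/2}$, which vanishes along any sequence $\delta\to0$.

**Lemma 2.** *Let $\mu\in[0,\delta/k]^p$ satisfy $\sum_j\mu_j\le1$, and let $\Gamma$ be any square-integrable variable jointly distributed with $x$. Then*
$$\mathbb E\langle x-\rho\mathbf 1,\mu\rangle^2\le\rho^2\kappa(\delta)^2,\qquad \sum_j\mu_j\big|\mathbb E[(x_j-\rho)\Gamma]\big|\le2\rho\kappa(\delta)\sqrt{\mathbb E\Gamma^2}.$$

*Proof.* By (3), the diagonal terms of the variance sum to at most $\rho\delta/k$, and the others to at most $\zeta\rho^2$. For the second bound, split $\mu$ according to the sign of $\mathbb E[(x_j-\rho)\Gamma]$, and apply Cauchy–Schwarz to each part. □

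Given the other indices, $J_l$ is uniform on more than $p-k$ values. Hence, if $\Gamma$ is a function of $x$ and the indices other than $J_l$,
$$\mathbb E\big|\mathbb E_x[(x_{J_l}-\rho)\Gamma]\big|\le2\rho\,\kappa\Big(\frac k{p-k}\Big)\sqrt{\mathbb E\Gamma^2}=o(\rho)\sqrt{\mathbb E\Gamma^2}. \tag{9}$$

**Lemma 3.** *If $m\le k$, $m/k\to\tau>0$, and $f$ is bounded, then in $L^1$,*
$$\mathbb E_xf(N_m)\to\mathbb Ef(\Pi_\tau),\qquad \rho^{-1}\mathbb E_x[x_{J_1}f(N_m)]\to\mathbb Ef(1+\Pi_\tau).$$

*Proof.* Following Lindeberg, replace the $x_{J_l}$ one at a time by independent $\mathrm{Bernoulli}(\rho)$ variables. Each step changes the conditional mean given $J$ by a term $\mathbb E_x[(x_{J_l}-\rho)\Gamma]$, where $|\Gamma|\le2\|f\|_\infty$ and $\Gamma$ does not depend on $J_l$. By (9), the total change is $o(k\rho)=o(1)$ in $L^1$. The resulting binomial law converges to that of $\Pi_\tau$.

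For the second claim, write $x_{J_1}f(N_m)=x_{J_1}f(1+\sum_{l=2}^mx_{J_l})$, and use (9) and the first claim. □

Let $W_n$ consist of the first $n$ rows and measurements, and let $\mathcal F_{n,u}$ be generated by $(W_n,J_{u+1},\dots,J_k)$. Given $\mathcal F_{n,u}$, the indices $J_1,\dots,J_u$ are distinct and exchangeable. Define
$$e(n,u):=H(J_1|\mathcal F_{n,u})-\log k,$$
$$\mathsf H(n,u):=H(J_1,\dots,J_u|\mathcal F_{n,u})-u\log k=\sum_{v\le u}e(n,v),$$
$$\Delta(n,u):=\mathsf H(n,u)-\mathsf H(n+1,u)=h(Y|x,\mathcal F_{n,u})-h(Z).$$
Since conditioning reduces entropy, $e$ is non-decreasing in $u$ and $\Delta$ is non-increasing in $n$. Moreover,
$$\log(u/k)\le e(n,u)\le L,\qquad 0\le\Delta(n,u)\le F(P_{N_u})=O(1).$$

Our main task is to prove the following.

**Proposition 1.** *For all $t\ge0$ and $\tau\in[0,1]$,*
$$\Phi_p(t,\tau):=\frac{\mathsf H(\lfloor tkL\rfloor,\lfloor\tau k\rfloor)}{kL}\to[\tau-t\mathcal I(\tau)]^+.$$

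Since $\sum_{v\le k}\log(k/v)\le k$, the functions $\Phi_p$ are uniformly Lipschitz up to an additive $o(1)$. By Arzelà–Ascoli, it suffices to identify an arbitrary locally uniform subsequential limit $\Phi$. This limit is Lipschitz, and it is convex and non-increasing in $t$. It also satisfies
$$\Phi(0,\tau)=\tau,\qquad[\tau-t\mathcal I(\tau)]^+\le\Phi(t,\tau)\le\tau, \tag{10}$$
where the lower bound uses $F(P_{N_{\lfloor\tau k\rfloor}})\to\mathcal I(\tau)$, a consequence of Lemmas 1(b) and 3.

Fix $t>0$ and $\tau\in(0,1)$, and write $n=\lfloor tkL\rfloor$, $u=\lfloor\tau k\rfloor$ and $\mathcal F=\mathcal F_{n,u}$. Define
$$\mu(j):=\mathbb P[J_1=j|\mathcal F],\qquad\Lambda:=\frac1L\log\frac1{k\mu(J_1)}.$$
We have $\Lambda\ge-o(1)$ because $\mu\le1/u$, and $\mathbb P[\Lambda>1+s]\le e^{-sL}$. Thus $\Lambda$ is uniformly integrable. By monotonicity, $e(n,u)$ lies between the left and right difference quotients of $\mathsf H(n,\cdot)$. Consequently,
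$$\mathbb E\Lambda=e(n,u)/L\to\partial_\tau\Phi(t,\tau)\quad\text{whenever this derivative exists}. \tag{11}$$

### 4.2 Bounding the Uncertainty of One Index

**Lemma 4.** *For every $\delta>0$, $\ \mathbb P\big[\Lambda>[1-t\mathcal I'(\tau)]^++\delta\big]\to0$.*

*Proof.* Write $c_0=[1-t\mathcal I'(\tau)]^+$ and fix a small $\gamma>0$. By (6) and the variational formula for divergence, there is a bounded $g$ with
$$\mathbb Eg(R_1)-\mathbb Ee^{g(R_0)}+1\ge\mathcal I'(\tau)/\lambda-\gamma.$$
Define the $\mathcal F$-measurable quantities
$$R^{(i)}=Y^{(i)}-b\sum_{l>u}X_{iJ_l},\qquad T_j=\sum_{i\le n}X_{ij}\,g(R^{(i)}),\qquad \mathcal L=\{j:T_j\ge t\lambda L(\mathbb Eg(R_1)-\gamma)\}.$$
Given $J$, the pairs $(X^{(i)},R^{(i)})$ are i.i.d. copies of $(x,R)$, where $R=bN_u+Z$. Also, $n\rho=(t\lambda+o(1))L$. By Lemma 3, $T_{J_1}$ has conditional mean $t\lambda L(\mathbb Eg(R_1)+o_P(1))$. Its conditional variance is $O(L)$, so $\mathbb P[J_1\in\mathcal L]\to1$.

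Call $j$ *exceptional* if $\mathbb E_x[(x_j-\rho)(e^{g(R)}-1)]>\gamma\rho$. Lemma 2, applied to the uniform law on these indices, shows that there are fewer than $ke^{\gamma L}$ of them for large $p$. Uniformly over all other $j$, Lemma 3 gives
$$\mathbb E[e^{T_j}|J]=\big(1+\mathbb E_x[x_j(e^{g(R)}-1)]\big)^n\le\exp\big(t\lambda L(\mathbb Ee^{g(R_0)}-1+\gamma+o_P(1))\big).$$
By Markov's inequality,
$$\mathbb E\big[|\mathcal L|\,\big|\,J\big]\le ke^{\gamma L}+k\exp\big(L(1-t\mathcal I'(\tau)+3t\lambda\gamma+o_P(1))\big).$$
For small $\gamma$, it follows that $|\mathcal L|\le ke^{(c_0+\delta/2)L}$ with probability tending to one. On this event, the indices in $\mathcal L$ with $\mu(j)<e^{-(c_0+\delta)L}/k$ have total $\mu$-mass at most $e^{-\delta L/2}$. □

### 4.3 Bounding the Information in a New Measurement

**Lemma 5.** *Suppose that $\partial_\tau\Phi(t,\tau)$ exists. Pass to a further subsequence on which $\Lambda$ converges in distribution to some $\Lambda_\infty\ge0$, and let $a=\mathbb P[\Lambda_\infty>0]$. Then $\liminf\Delta(n,u)\ge a\,\mathcal I(\tau)$.*

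*Proof.* **Step 1: Revealing the localized indices.** Choose $\gamma_p\downarrow0$ slowly enough that $\mathbb P[\Lambda>\gamma_p]\to a$. Define
$$\mathcal A=\{j:\mu(j)\ge e^{-\gamma_pL}/k\},\qquad G=\{J_1,\dots,J_u\}\cap\mathcal A,\qquad K=u-|G|.$$
Then $\mathbb E[K/u]\to a$. Since $|\mathcal A|\le ke^{\gamma_pL}$ and $|G|\le k$, counting subsets gives
$$H(G|\mathcal F)\le k(1+\gamma_pL)=o(kL). \tag{12}$$
Let $\mathcal F'$ be generated by $\mathcal F$ and the unordered set $G$. The indices $J_1,\dots,J_u$ remain exchangeable given $\mathcal F'$.

**Step 2: Revealing a few more indices localizes few others.** Fix $\gamma>0$ and $\epsilon\in(0,\tau/4)$, and let $m=\lfloor\epsilon k\rfloor$. Let $\mu'$ be the law of $J_{m+1}$ given $(\mathcal F',J_1,\dots,J_m)$. Consider the event
$$\mathcal B=\{J_{m+1}\notin\mathcal A,\ \mu'(J_{m+1})>e^{-\gamma L/2}/k\}.$$
We claim that
$$\limsup\mathbb P[\mathcal B]\le\mathbb P[0<\Lambda_\infty\le\gamma]+4\omega(\epsilon)/\gamma, \tag{13}$$
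where
$$\omega(\epsilon):=\partial_\tau\Phi(t,\tau)-\frac{\Phi(t,\tau-2\epsilon)-\Phi(t,\tau-3\epsilon)}{\epsilon}.$$
Note that $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Let $D=\log(\mu'(J_{m+1})/\mu(J_{m+1}))$. The differences $H(J_1|\mathcal F)-H(J_l|\mathcal F',J_1,\dots,J_{l-1})$ are non-negative and non-decreasing in $l$, and the one with $l=m+1$ equals $\mathbb ED$. Summing over $l\le2m$ gives
$$\begin{aligned}m\,\mathbb ED&\le2mH(J_1|\mathcal F)-H(J_1,\dots,J_{2m}|\mathcal F)+H(G|\mathcal F)\\&\le2m\big(e(n,u)-e(n,u-2m)\big)+H(G|\mathcal F).\end{aligned}$$
We also have $m\,e(n,u-2m)\ge\mathsf H(n,u-2m)-\mathsf H(n,u-3m)$. Together with (11) and (12), this yields $\mathbb ED\le(2\omega(\epsilon)+o(1))L$.

Since $\mathbb P[D<-s]\le e^{-s}$, we have $\mathbb E\big[[D]^+\big]\le\mathbb ED+1$. Hence $\mathbb P[D>\gamma L/2]\le4\omega(\epsilon)/\gamma+o(1)$. On $\mathcal B$, either $D>\gamma L/2$ or $e^{-\gamma L}\le k\mu(J_{m+1})<e^{-\gamma_pL}$. The latter event has probability $\mathbb P[\gamma_p<\Lambda\le\gamma]$, which proves (13).

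**Step 3: A conditional Poisson limit.** Put
$$\xi_l=x_{J_l}\mathbb 1\{J_l\notin\mathcal A\},\qquad N'=\sum_{l\le u}\xi_l,\qquad\alpha=\rho K,\qquad M_\ell=\mathbb E[(N')_\ell|\mathcal F',x].$$
We show that $M_{\ell+1}-\alpha M_\ell=o_P(1)$ for each fixed $\ell\ge0$.

Let $\nu$ be the restriction of $\mu'$ to $\mathcal A^c$, and let $|\nu|$ be its total mass. By exchangeability, $M_\ell=(u)_\ell\,\mathbb E[\xi_1\cdots\xi_\ell|\mathcal F',x]$. Moreover, $\mathbb E[\xi_{m+1}|\mathcal F',x,J_1,\dots,J_m]=\langle x,\nu\rangle$. Therefore
$$M_{\ell+1}-\alpha M_\ell=\frac{(u)_\ell}{(m)_\ell}\,\mathbb E\Big[\Big(\sum_{l\le m}\xi_l\Big)_\ell\big((u-\ell)\langle x,\nu\rangle-\alpha\big)\,\Big|\,\mathcal F',x\Big].$$
Let $\mathcal G$ be the event that $x$ has at most $2\rho p$ ones. Lemma 2 gives $\mathbb P[\mathcal G]\to1$. With $V:=\mathbb 1_{\mathcal G}\,(N_m)_\ell\,(u)_\ell/(m)_\ell$, we obtain
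$$\mathbb E\big[\mathbb 1_{\mathcal G}|M_{\ell+1}-\alpha M_\ell|\big]\le\mathbb E\big[V\,|(u-\ell)\langle x,\nu\rangle-\alpha|\big]. \tag{14}$$

On $\mathcal G$ we have $\mathbb E[(N_m)_r|x]\le(2\rho m)^r$ for all $r$. Thus $\mathbb EV^2=O(1)$ for fixed $\epsilon$ and $\ell$. For any $T>0$ and large $p$,
$$V\le\min\{T,\epsilon^{-\ell}(N_m)_\ell\}+V^2/T.$$
Apply Lemma 3, use $\mathbb E(\Pi_\epsilon)_\ell=(\lambda\epsilon)^\ell$, and let $T\to\infty$. This gives
$$\mathbb E\big[[\mathbb E_xV-\lambda^\ell]^+\big]\to0. \tag{15}$$
It is important here that the constant $\lambda^\ell$ does not depend on $\epsilon$.

Write $\nu=\nu_0+\nu_1$, where $\nu_0$ keeps the entries that are at most $e^{-\gamma L/2}/k$. Then
$$|(u-\ell)\langle x,\nu\rangle-\alpha|\le k|\langle x-\rho\mathbf 1,\nu_0\rangle|+\rho\big|(u-\ell)|\nu|-K\big|+k\langle x+\rho\mathbf 1,\nu_1\rangle.$$
The first term vanishes in $L^2$ by Lemma 2, since $\nu_0$ is independent of $x$. For the second, $|\nu|$ is the fraction of $J_{m+1},\dots,J_u$ lying outside $\mathcal A$. Given $\mathcal F'$, this fraction has mean $K/u$ and variance $O(1/k)$, so the second term also vanishes in $L^2$. By Cauchy–Schwarz, both terms contribute $o(1)$ to (14).

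For the third term, note that $\mathcal B$ does not depend on $x$, and that $V$ depends only on $(x,J_1,\dots,J_m)$. By (9) and (15), its contribution is
$$\begin{aligned}k\,\mathbb E\big[\mathbb 1_{\mathcal B}V(x_{J_{m+1}}+\rho)\big]&\le2k\rho\,\mathbb E[\mathbb 1_{\mathcal B}\,\mathbb E_xV]+k\,\mathbb E\big|\mathbb E_x[(x_{J_{m+1}}-\rho)V]\big|\\&\le2\lambda^{\ell+1}\mathbb P[\mathcal B]+o(1).\end{aligned}$$
The left side of (14) depends on neither $\epsilon$ nor $\gamma$. Applying (13), and letting $\epsilon\to0$ and then $\gamma\to0$, shows that it vanishes.

By induction, $M_\ell=\alpha^\ell+o_P(1)$ for every $\ell$. The parameter $\alpha$ is bounded, and Poisson laws are determined by their moments. Hence the law $\tilde P$ of $N'$ given $(\mathcal F',x)$ is within total variation distance $o_P(1)$ of $\mathrm{Poisson}(\alpha)$.

**Step 4: Conclusion.** The quantity $Y-bN'-Z$ is determined by $(\mathcal F',x)$. Using Lemma 1(b), the relation $\alpha/\lambda=\tau K/u+o(1)$, and the concavity of $\mathcal I$,
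$$\Delta(n,u)\ge h(Y|x,\mathcal F')-h(Z)=\mathbb EF(\tilde P)\ge\mathbb E\,\mathcal I(\tau K/u)-o(1)\ge a\,\mathcal I(\tau)-o(1).\qquad\square$$

### 4.4 Proof of Proposition 1

Let $(t,\tau)$ be an interior point at which $\Phi$ is differentiable, and choose a subsequence and $a$ as in Lemma 5. That lemma and the monotonicity of $\Delta$ in $n$ give $-\partial_t\Phi\ge a\,\mathcal I(\tau)$. Lemma 4 and (11) give $\partial_\tau\Phi=\mathbb E\Lambda_\infty\le a[1-t\mathcal I'(\tau)]^+$. Eliminating $a$,
$$\mathcal I(\tau)\,\partial_\tau\Phi+[1-t\mathcal I'(\tau)]^+\,\partial_t\Phi\le0. \tag{16}$$
By Rademacher's theorem, this holds almost everywhere. In addition, Lemma 4 and the bound $\mathsf H(n,u)\le u\,e(n,u)$ show that, at every interior point,
$$t\mathcal I'(\tau)\ge1\ \Longrightarrow\ \Phi(t,\tau)=0. \tag{17}$$

For $c>0$, consider the curve $t_c(\tau)=(\tau+c)/\mathcal I(\tau)$, which satisfies $t_c'=(1-t_c\mathcal I')/\mathcal I$. By Fubini's theorem, for almost every $c$, the function $\Phi$ is differentiable at $(t_c(\tau),\tau)$ for almost every $\tau$. Fix such a $c$, and put $\varphi(\tau)=\Phi(t_c(\tau),\tau)$. This function is locally Lipschitz on $(0,1]$, and $0\le\varphi(\tau)\le\tau$.

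Where $\varphi>0$, (17) gives $t_c\mathcal I'<1$, so (16) gives $\varphi'\le0$ almost everywhere. Where $\varphi=0$, its derivative vanishes almost everywhere. Thus $\varphi$ is non-increasing with $\varphi(0+)=0$, and so it is identically zero.

Letting $c\to0$ gives $\Phi(\tau/\mathcal I(\tau),\tau)=0$. Convexity and monotonicity in $t$, together with $\Phi(0,\tau)=\tau$, now give $\Phi\le[\tau-t\mathcal I(\tau)]^+$. This matches (10). □

### 4.5 Proof of Theorem 1

**Converse.** Since the decoder may discard measurements, we can take $n=\lfloor tkL\rfloor$ with $t=(1-\eta)/\mathcal I(1)$. Choose $\tau<1$ with $\tau>t\mathcal I(\tau)$. By concavity, $c_0:=1-t\mathcal I'(\tau)>0$. Proposition 1 and (11) give $\mathbb E\Lambda\to c_0$. With Lemma 4 and uniform integrability, this forces $\Lambda\to c_0$ in probability. For any decoder,
$$\frac{\mathbb E|\hat S\cap S|}k=\mathbb P[J_1\in\hat S]\le\mathbb P[\Lambda\le c_0/2]+e^{-c_0L/2}\to0.$$

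**Achievability.** Let $n_1=\lfloor n^*\rfloor$. Proposition 1 gives
$$H(S|W_{n_1})=\mathsf H(n_1,k)+\log(k^k/k!)=o(kL).$$
By Markov's inequality, there is a sequence $\delta_p\to0$ such that the family $\mathcal C$ of supports with posterior probability at least $e^{-\delta_pkL}$ contains $S$ with high probability. Note that $|\mathcal C|\le e^{o(kL)}$. The decoder outputs the member of $\mathcal C$ with the smallest squared residual on the remaining $n-n_1\ge\eta n^*$ measurements.

Choose $T$ with $v:=\mathbb E\min\{1+\Pi_1,T\}\ge\lambda+\frac12$. By Lemma 3 and exchangeability,
$$r(S):=\sum_{j\in S}\big|\mathbb E_x[x_j\min\{x(S),T\}]-\rho v\big|=o_P(1).$$
Fix $\delta>0$, and condition on $W_{n_1}$ and on a support with $r(S)\le\delta\lambda/8$. Let $S'$ be any $k$-set for which $A=S\setminus S'$ has size at least $\delta k$. Then
$$\mathbb E_x[x(A)\min\{x(S),T\}]\ge|A|\rho(\lambda+\tfrac12)-r(S).$$
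Since $A$ and $S'$ are disjoint, (3) gives
$$\mathbb E_x[x(A)\min\{x(S'),T\}]\le\mathbb E_x[x(A)x(S')]\le|A|\rho(\lambda+o(1)).$$
For large $p$, the two left sides differ by at least $\delta\lambda/4$. Their difference is also at most $T\,\mathbb E_x[x(S)\mathbb 1\{x(S)\ne x(S')\}]$, and $\mathbb E_xx(S)^2=O(1)$ by (3). By Cauchy–Schwarz, a fresh row satisfies $x(S)\ne x(S')$ with probability at least some constant $c_\delta>0$.

The probability that $S'$ has a residual no larger than that of $S$ is therefore at most
$$\Big(\mathbb E_xe^{-b^2(x(S)-x(S'))^2/8}\Big)^{n-n_1}\le\big(1-c_\delta(1-e^{-b^2/8})\big)^{\eta n^*}=e^{-\Omega(kL)}.$$
A union bound over $\mathcal C$ completes the proof. □

## 5 Conclusion

For equal amplitudes on a random support of growing sublinear size, and i.i.d. rows of density $\lambda/k$, pairwise independence gives the same partial recovery threshold as full independence. It also gives the same exact recovery threshold when $k=p^{\theta+o(1)}$ with $\theta<1$. Theorem 3 shows that larger pair overlaps, worst-case supports and fixed $k$ can each break this agreement.

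We have not treated unequal amplitudes or efficient decoding. We also leave open the case of the Count-Min sketch [3], where one pairwise independent hash function generates a whole block of dependent rows.

## A Proof of Lemma 1

(a) Let $f_\tau$ be the density of $R_0$. Differentiating the Poisson weights gives $\partial_\tau f_\tau(y)=\lambda(f_\tau(y-b)-f_\tau(y))$. For $\tau\le\tau_0$, we have $|\log f_\tau(y)|=O(1+y^2)$ and $f_\tau\le e^{\lambda\tau_0}f_{\tau_0}$. By dominated convergence, $\mathcal I(\tau)=h(R_0)-h(Z)$ has the continuous derivative
$$-\lambda\int\big(f_\tau(y-b)-f_\tau(y)\big)\log f_\tau(y)\,dy=\lambda\int f_\tau(y-b)\log\frac{f_\tau(y-b)}{f_\tau(y)}\,dy.$$
This is (6), and it equals $\lambda b^2/2$ at $\tau=0$. Increasing $\tau$ adds the same independent noise to $R_0$ and $R_1$, so $\mathcal I'$ is non-increasing by data processing. Finally, $\mathcal I(1)\le\frac12\log(1+\lambda b^2)<\lambda b^2/2$.

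(b) Write $P=(1-\delta)P_0+\delta P_1$ and $P'=(1-\delta)P_0+\delta P_1'$. Concavity gives $F(P)\ge(1-\delta)F(P_0)$. Conditioning on the mixture label gives $F(P')\le(1-\delta)F(P_0)+\delta H(P_1')+H_2(\delta)$. The law $P_1'$ has mean at most $C/\delta$, and hence entropy at most $1+\log(1+C/\delta)$. □

## B Proof of Theorem 2

Write $\psi(s)=e^{s(s-1)b^2/2}$, and note that $L=(1-\theta+o(1))\log p$.

**Achievability.** We refine the estimate of Theorem 1 by sample splitting, as is done for community detection in [19]. Take $n=\lceil(1+\eta)n^{**}\rceil$. Split the rows into a fixed number of groups, so that at least $(1+\eta/2)n^*$ rows lie outside each group. For each group $g$, let $\hat S_g$ be the estimate of Theorem 1 computed from the rows outside it.

Let $\ell_T(y)$ be $by-b^2/2$ clipped to $[-T,T]$, and define
$$T_j=\sum_g\sum_{i\in g}X_{ij}\,\ell_T\big(Y^{(i)}-bX^{(i)}(\hat S_g\setminus\{j\})\big),\qquad T_j^\circ=\sum_iX_{ij}\,\ell_T(\beta_j+Z^{(i)}).$$
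A row in group $g$ contributes differently to the two sums only if it contains both $j$ and an element of $(\hat S_g\triangle S)\setminus\{j\}$. Condition on $(S,\hat S_g)$ with $|\hat S_g\triangle S|\le\delta k$. By (3), the number of such rows is binomial with mean at most $2\delta kn\rho^2=O(\delta\log p)$.

For fixed $\epsilon>0$, this number exceeds $\epsilon\log p$ with probability at most $(O(\delta)/\epsilon)^{\epsilon\log p}$. For small $\delta$, this is at most $p^{-2}$. A union bound and Theorem 1 give
$$\max_j|T_j-T_j^\circ|=o_P(\log p). \tag{18}$$

As $T\to\infty$, both $\mathbb Ee^{s\ell_T(Z)}$ and $\mathbb Ee^{-(1-s)\ell_T(b+Z)}$ tend to $\psi(s)$. Since $n\rho\ge(1+\eta-o(1))c(\theta)\log p$, we can fix $s\in(0,1)$, $T$ and $\epsilon>0$ such that, for large $p$,
$$\mathbb E[e^{sT_j^\circ}\mid j\notin S]\le p^{-(1-s+s\theta+2\epsilon)},\qquad\mathbb E[e^{-(1-s)T_j^\circ}\mid j\in S]\le p^{-(1-s+s\theta+2\epsilon)}.$$
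Markov's inequality then gives
$$\mathbb P[T_j^\circ\ge(1-\theta-\epsilon)\log p\mid j\notin S]\le p^{-1-\epsilon},\qquad\mathbb P[T_j^\circ\le(1-\theta+\epsilon)\log p\mid j\in S]\le p^{-\theta-\epsilon}.$$
By (18) and a union bound, $\{j:T_j>(1-\theta)\log p\}=S$ with probability tending to one.

**Converse.** If the first term attains the maximum in (8), the claim follows from Theorem 1. Otherwise $\theta>0$ and $Q$ is pairwise independent. We may assume that $d:=n\rho=(1-\eta+o(1))c(\theta)\log p$. Define
$$A_j=\sum_iX_{ij}(bZ^{(i)}-b^2/2),\qquad B_j=\sum_iX_{ij}(bZ^{(i)}+b^2/2).$$
Replacing $j\in S$ by $j'\notin S$ changes the log-likelihood by
$$b\langle\mathbf Z,\mathbf X_{j'}-\mathbf X_j\rangle-\tfrac{b^2}2\|\mathbf X_{j'}-\mathbf X_j\|^2\ge A_{j'}-B_j.$$
Maximum-likelihood decoding is optimal, so it suffices to find such a pair with $A_{j'}>B_j$.

Realize the noise as a single i.i.d. sequence. By the strong law of large numbers, almost surely,
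$$\frac1d\log\mathbb E[e^{sA_j}|\mathbf Z]=\frac1{n\rho}\sum_i\log\big(1+\rho(e^{s(bZ^{(i)}-b^2/2)}-1)\big)\to\psi(s)-1.$$
This holds for all rational $s$, and hence for all real $s$ by convexity. The corresponding limit for $B_j$ is $\psi(s+1)-1$.

By the Gärtner–Ellis theorem [20, Thm. 2.3.6], a limiting log-moment generating function that is finite and differentiable on $\mathbb R$ yields a large deviation principle whose rate is its Legendre transform. Both rate functions here are continuous, since $\psi'$ maps onto $\mathbb R$. Thus, with $\gamma=\psi'(s)$,
$$\mathbb P[A_j>\gamma d\,|\,\mathbf Z]\ge e^{-d(E_0+o(1))},\qquad\mathbb P[B_j<\gamma d\,|\,\mathbf Z]\ge e^{-d(E_1+o(1))},$$
where $E_0=s\gamma+1-\psi(s)$ and $E_1=E_0-\gamma$.

The pair $(E_0,E_1)$ equals $(0,b^2/2)$ at $s=0$ and $(b^2/2,0)$ at $s=1$. Choose $s\in(0,1)$ with $E_1=\theta E_0$. Then
$$1-\psi(s)=(1-s)E_0+sE_1=(1-s+s\theta)E_0,$$
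so $c(\theta)E_0\le1$. The two probabilities above are therefore at least $p^{-(1-\eta)-o(1)}$ and $p^{-(1-\eta)\theta-o(1)}$.

Given $(S,\mathbf Z)$, the expected number of $j'\notin S$ with $A_{j'}>\gamma d$ thus diverges, and so does the expected number of $j\in S$ with $B_j<\gamma d$. The columns are pairwise independent, so each count has variance at most its mean. By Chebyshev's inequality, both counts are positive with probability tending to one. □
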